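\documentclass[journal]{IEEEtran}

\usepackage{amssymb, amsmath, cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\BV}{{\sf BV}}
\newcommand{\TV}{{\sf TV}}
\newcommand{\sign}{{\sf sign}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\info}{{\sf I}}
\newcommand{\ener}{{\sf E}}
\newcommand{\Cm}{C_{\sf max}}
\newcommand{\Bm}{B_{\sf max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Information and Energy Transmission with Sampled Harvesting Functions: The Minimax Energy Loss of Regular Channels Below Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system for simultaneous information and energy transmission (SIET) often has to be designed from $m$ measurements of its harvesting function. For harvesting functions of bounded variation and inputs with bounded densities, Seo and Kim bounded the resulting energy loss, i.e., the error in the energy-capacity function, by $\mathcal{O}(m^{-1/3}\sqrt{\log m})$ under Gaussian measurement noise and by $\mathcal{O}(m^{-1/2})$ without noise. We show that in the same model, with known noise variance, the noisy loss can be made smaller than $m^{-1/3}$, the best rate for recovering the harvesting function itself. At each information rate below capacity, the minimax energy loss is $\Theta((m\log m)^{-1/3})$ for a class of regular channels that contains the finite-output channels, the Gaussian channel, and the Poisson channel with dark current. The lower bound holds for every channel of finite positive capacity. At capacity the gain can disappear: we construct a regular channel whose minimax loss there is $\Theta(m^{-1/3})$. For every channel of finite positive capacity, we also show that the noiseless loss is $\Theta(m^{-1})$ and that, with noise and below capacity, the minimax shortfall of the energy actually delivered is $\Theta(m^{-1/3})$.
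\end{abstract}

\begin{IEEEkeywords}
energy harvesting, capacity-energy function, functions of bounded variation, minimax estimation
\end{IEEEkeywords}

\section{Introduction} \label{sec:intro}
In simultaneous information and energy transmission (SIET), one signal both carries a message and powers the receiver. The best tradeoff between the two tasks is the capacity-energy function of Varshney \cite{Varshney2008}. Computing it requires the harvesting function of the receiver, which for a real circuit is known only through measurements. One therefore needs to know how accurately $m$ measurements determine the tradeoff.

Seo and Varshney \cite{SeoV2019} studied this question for smooth harvesting functions. Seo and Kim \cite{SeoK2023} allowed jumps, assuming only bounded variation and restricting the inputs to bounded densities. Using wavelet reconstruction, they bounded the energy loss by $\mathcal{O}(m^{-1/2})$ for noiseless samples and by $\mathcal{O}(m^{-1/3}\sqrt{\log m})$ for noisy ones. They also stated a lower bound $\Omega(m^{-1/3})$ for a particular channel operated at capacity. We know of no later improvement of these bounds. The factor $\sqrt{\log m}$ can, however, be removed by classical means, since $m^{-1/3}$ is the minimax rate for recovering a function of bounded variation \cite{MammenG1997, DonohoJ1998}. No argument that bounds the energy loss by the reconstruction error can go further.

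Some nonsmooth functionals are known to be easier to estimate than the underlying function. For smoothness $s$, the $L_1$-norm can be estimated at rate $(m\log m)^{-s/(2s+1)}$, as shown by Lepski, Nemirovski, and Spokoiny \cite{LepskiNS1999}. Han, Jiao, and Mukherjee \cite{HanJM2020}, building on Cai and Low \cite{CaiL2011}, proved that this is sharp over Besov balls. Meisami \cite{Meisami2026} recently found a similar logarithmic gap between estimating and attaining the maximum of a linear function over a cube, and showed that for some other convex sets there is no gap. These logarithmic gains concern sums or integrals of one scalar nonlinearity. The energy-capacity function is not of that form, because the mutual information constraint couples all input symbols.

This work determines the minimax order of the energy loss below capacity for a broad class of channels. By duality, we write the energy-capacity function as a minimum of integral functionals indexed by output distributions, and we remove most of the bias from each of them. Doing so inflates their fluctuations. With $d$ bins of samples, the method succeeds if $e^{o(d)}$ functionals suffice for accuracy $1/d$. We obtain such a count from the fact that the channel acts twice in the dual problem, once forward and once backward. Our findings, all for the model of \cite{SeoK2023} and channels of finite positive capacity, are the following.
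\begin{itemize}
\item For noiseless samples, the energy loss is $\Theta(m^{-1})$ for every channel and every feasible rate.

\item For noisy samples and rates below capacity, the minimax energy loss is $\Theta((m\log m)^{-1/3})$ for every \emph{regular} channel (Section \ref{sec:regular}). This is the main result. Finite-output and Gaussian channels are regular, and the lower bound needs no regularity. The restriction on the rate is necessary: for one fixed regular channel, the minimax loss at capacity is $\Theta(m^{-1/3})$.

\item For every channel, the codebook designed from our reconstruction delivers energy within $\mathcal{O}(m^{-1/3})$ of the optimum, and below capacity no design has a smaller order. Below the maximal energy, the information loss is $\mathcal{O}(m^{-1/3})$. The bound in \cite{SeoK2023} is $\wt{\mathcal{O}}(m^{-1/6})$ under a Lipschitz assumption.

\item For finite-output and Gaussian channels below capacity, the energy loss drops to $\wt{\Theta}(m^{-1/2})$ if the sample points may be drawn at random and measured repeatedly.
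\end{itemize}

Section \ref{sec:formulation} sets up the model. Sections \ref{sec:noiseless} and \ref{sec:noisy} treat noiseless and noisy samples. Section \ref{sec:evaluation} applies the results to common channels, and Section \ref{sec:conclusion} lists what remains open.

\section{Background and Formulation} \label{sec:formulation}
\subsection{Capacity-Energy Function}
A known memoryless channel maps $x\in[0,1]$ to a distribution $W_x$ on a standard Borel space $\mathcal{Y}$. Fix $c>1$, and let $\cP$ be the set of probability densities on $[0,1]$ bounded by $c$. For $p\in\cP$, let $pW$ be the output distribution and $I(p)$ the mutual information in nats. Write $\ip{p}{f}=\int_0^1pf$, $t_+=\max\{t,0\}$, and $D_Q(x)=D(W_x\|Q)$. Every output distribution $Q$ satisfies
\begin{align}
\ip{p}{D_Q}=I(p)+D(pW\|Q). \label{eq:golden}
\end{align}
We assume throughout that $\Cm:=\sup_{p\in\cP}I(p)$ is finite and positive.

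For a bounded harvesting function $f$ and $R\le\Cm$, the energy-capacity and capacity-energy functions are
\begin{align*}
B_f(R)&=\max\{\ip{p}{f}:p\in\cP,\ I(p)\ge R\},\\
C_f(B)&=\max\{I(p):p\in\cP,\ \ip{p}{f}\ge B\},
\end{align*}
with $C_f(B)=0$ if no $p$ is feasible. For a set $F$ of functions, $B_F$ and $C_F$ are defined with $\inf_{f\in F}\ip{p}{f}$ in place of $\ip{p}{f}$. The maxima exist because $\cP$ is weak$^*$ compact and $I$ is weak$^*$ upper semicontinuous, as \eqref{eq:golden} shows when $Q$ is the output of the uniform input.\footnote{In \cite{SeoK2023} the densities are also piecewise continuous. This gives the same $B_f(R)$ for $R<\Cm$: step densities are $L_1$-dense in $\cP$, $I$ is $L_1$-continuous on $\cP$, and mixing with a capacity-achieving density makes the rate constraint strict.} Since $I$ is concave, so is $B_f$.

Two members of $\cP$ differ by at most $c$ pointwise. Hence, if $p'$ attains $B_{f'}(R)$, then
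\begin{align}
\begin{split}
|B_f(R)-B_{f'}(R)|&\le c\|f-f'\|_1,\\
B_f(R)-\ip{p'}{f}&\le c\|f-f'\|_1.
\end{split} \label{eq:stable}
\end{align}
For the second line, use $\ip{p-p'}{f}\le\ip{p-p'}{f-f'}$ with $p$ attaining $B_f(R)$.

\subsection{Harvesting Functions and Losses}
The true harvesting function $\beta$ lies in $\BV_K$, the set of functions on $[0,1]$ with total variation $\TV(\beta)\le K$, where $K>0$. Its maximal energy is $\Bm=B_\beta(0)$. Unless stated otherwise, it is sampled at $x_i=i/(m-1)$, $0\le i\le m-1$.

Without noise, let $\Gamma=\Gamma(\beta,m)$ consist of the members of $\BV_K$ that equal $\beta$ at every $x_i$. The losses of \cite{SeoK2023} are
\begin{align*}
\Delta_\ener(R)&=\sup_{\beta\in\BV_K}\big(B_\beta(R)-B_\Gamma(R)\big),\\
\Delta_\info(B;\beta)&=C_\beta(B)-C_\Gamma(B).
\end{align*}

With noise, we observe $T_i=\beta(x_i)+Z_i$, where the $Z_i$ are i.i.d.\ $\mathcal{N}(0,\sigma^2)$ and $\sigma>0$ is known. Following \cite{SeoV2019, SeoK2023}, the losses of a reconstruction $\wh\beta$ are
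\begin{align*}
\overline\Delta_\ener(R;\wh\beta)&=\sup_{\beta\in\BV_K}\E|B_\beta(R)-B_{\wh\beta}(R)|,\\
\overline\Delta_\info(B;\beta,\wh\beta)&=\E|C_\beta(B)-C_{\wh\beta}(B)|.
\end{align*}
The minimax energy loss is $\overline\Delta_\ener^*(R)=\inf_{\wh\beta}\overline\Delta_\ener(R;\wh\beta)$. It measures how well the optimal energy can be predicted. The energy received with a codebook drawn from a data-dependent $\wh p\in\cP$ is measured instead by the \emph{delivery loss}
\begin{align*}
\sup_{\beta\in\BV_K}\E\big[B_\beta(R)-\ip{\wh p}{\beta}\big].
\end{align*}
Theorem 3 of \cite{SeoK2023} gives the same bound for both. We will see that their orders can differ.

Asymptotic statements refer to $m\to\infty$. Constants hidden by $\lesssim$ depend only on the channel, $c$, $K$, and $\sigma$. Those in $\mathcal{O}$, $\Omega$, and $\Theta$ may also depend on $R$.

\subsection{Regular Channels} \label{sec:regular}
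For $\delta>0$, consider finite sets $\mathcal{Q}$ of output distributions, each with $D_Q\in L_1[0,1]$, such that
\begin{align}
\min_{Q\in\mathcal{Q}}\int_0^1(D_Q-D_{pW})_+\,dx\le\delta\quad\text{for all }p\in\cP. \label{eq:H}
\end{align}
Let $H(\delta)$ be the least value of $\log|\mathcal{Q}|$, or $\infty$ if there is no such set. We call the channel \emph{regular} if $H(\delta)=\mathcal{O}(\delta^{-\alpha})$ as $\delta\to0$ for some $\alpha<1$.

A convenient way to bound $H$ is through the following condition, which involves no smoothness in $x$.

\emph{Condition (S):} There is a finite measure $\nu$ on $\mathcal{Y}$ such that $W_x(dy)=w(x,y)\nu(dy)$ with $w\ge1$ and $\iint w^2\,d\nu\,dx<\infty$.

Under (S), $(Sp)(y)=\int_0^1w(x,y)p(x)dx$ defines a Hilbert--Schmidt operator from $L_2[0,1]$ to $L_2(\nu)$. Its singular values $s_1\ge s_2\ge\cdots$ satisfy $\sum_ks_k^2<\infty$.

\begin{prop} \label{prop:entropy}
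If $\mathcal{Y}$ is finite, then $H(\delta)=\mathcal{O}(\log(1/\delta))$. If (S) holds and $\sum_ks_k^r<\infty$ for some $r\in(0,2]$, then $H(\delta)=o(\delta^{-r/2})$. If (S) holds and $s_k$ decays exponentially, then $H(\delta)=\mathcal{O}(\log^2(1/\delta))$.
\end{prop}
\begin{IEEEproof}
See Appendix \ref{app:entropy}.
\end{IEEEproof}
Thus (S) alone gives $\delta H(\delta)\to0$, and any $r<2$ gives regularity.

\section{Noiseless Samples} \label{sec:noiseless}
By \eqref{eq:stable}, the relevant distance between harvesting functions is $L_1$, whereas \cite{SeoK2023} works in $L_2$. This elementary change settles the noiseless case.

\subsection{Energy Loss}
\begin{thm} \label{thm:noiseless}
For every channel and every $R\in[0,\Cm]$,
\begin{align*}
\frac{K}{2(m-1)}\le\Delta_\ener(R)\le\frac{cK}{m-1}.
\end{align*}
The codebook designed for the piecewise constant interpolant of the samples delivers energy within $cK/(m-1)$ of $B_\beta(R)$.
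\end{thm}
\begin{IEEEproof}
Let $\beta'\in\Gamma$. The function $\beta-\beta'$ vanishes at both ends of $[x_{i-1},x_i]$, so its magnitude there is at most half its variation there. Summing over $i$ and using $\TV(\beta-\beta')\le2K$ gives
\begin{align}
\|\beta-\beta'\|_1\le K/(m-1). \label{eq:L1}
\end{align}
The interpolant belongs to $\Gamma$, so both upper bounds follow from $p\le c$ and \eqref{eq:stable}.

For the lower bound, take $\beta\equiv K$. Every $p$ puts mass at least $1/(m-1)$ on some interval $(x_{i-1},x_i)$. Lowering $\beta$ by $K/2$ on that interval gives a member of $\Gamma$ under which $p$ loses at least $K/(2(m-1))$.
\end{IEEEproof}

\subsection{Information Loss}
Concavity makes the H\"older assumption of \cite[Corollary 1]{SeoK2023} unnecessary.
\begin{thm}
For every channel, $\beta\in\BV_K$, and $B<\Bm$,
\begin{align*}
\Delta_\info(B;\beta)\le\frac{cK\Cm}{(m-1)(\Bm-B)}.
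\end{align*}
\end{thm}
\begin{IEEEproof}
Write the right side as $t\Cm$. We may assume $t<1$. Let $p$ attain $C_\beta(B)$ and let $p'$ attain $\Bm$. Under $\beta$, the input $(1-t)p+tp'$ has energy at least $B+cK/(m-1)$. By \eqref{eq:L1} it has energy at least $B$ throughout $\Gamma$. Its rate is at least $(1-t)C_\beta(B)$.
\end{IEEEproof}

\section{Noisy Samples} \label{sec:noisy}
The upper bound rests on two propositions. The first replaces the energy-capacity function by a minimum of finitely many integral functionals, chosen without knowledge of $\beta$ or $R$.

\begin{prop} \label{prop:dual}
Let $d\ge2$ be an integer with $H(1/d)<\infty$. There are $N\le3d^4e^{H(1/d)}$ triples $(\lambda_k,\mu_k,g_k)\in\mathbb{R}^2\times L_1[0,1]$ such that, for all $f\in\BV_K$ and $R\in[0,\Cm)$,
\begin{align*}
0&\le\min_{k\le N}\Big\{\mu_k-\lambda_kR+c\int_0^1(f-g_k)_+\Big\}-B_f(R)\\
&\lesssim\frac{1+\|f\|_\infty^2}{d\,(\Cm-R)}.
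\end{align*}
\end{prop}
\begin{IEEEproof}
See Appendix \ref{app:dual}.
\end{IEEEproof}

The second gives a nearly unbiased estimator of a positive part. It is a Fourier-integral version of the trigonometric estimator of \cite{LepskiNS1999}. We need it on the whole line because the $g_k$ may be unbounded.

\begin{prop} \label{prop:debias}
For each $L\ge1$ there is a $2e^{L^2/2}$-Lipschitz function $\phi_L$ such that, for $\xi\sim\mathcal{N}(0,1)$ and all $t\in\mathbb{R}$,
\begin{align*}
|\E\phi_L(t+\xi)-t_+|\le1/(\pi L).
\end{align*}
\end{prop}
\begin{IEEEproof}
See Appendix \ref{app:fourier}.
\end{IEEEproof}

\subsection{Energy Loss}
With $d$ ranging over the integers, define
\begin{align*}
\rho_m&=\sup_{d\ge m^{1/3}}\frac{H(1/d)+\log d}{d},\\
\ell_m&=\max\Big\{1,\frac12\log\frac1{\rho_m}\Big\},\qquad b_m=(m\ell_m)^{-1/3},
\end{align*}
where $\ell_m=1$ if $\rho_m=\infty$. The next theorem is our main upper bound.

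\begin{thm} \label{thm:upper}
For every channel there is a reconstruction $\wh\beta_m$, a finite Haar series that does not depend on $R$, such that uniformly over $\beta\in\BV_K$,
\begin{gather}
\E\|\wh\beta_m-\beta\|_1\lesssim m^{-1/3}, \label{eq:main1}\\
\E\sup_{0\le R<\Cm}(\Cm-R)\,|B_{\wh\beta_m}(R)-B_\beta(R)|\lesssim b_m. \label{eq:main2}
\end{gather}
In particular:
\begin{enumerate}
\item[(a)] If the channel is regular and $R\in[0,\Cm)$, then
\begin{align*}
\overline\Delta_\ener(R;\wh\beta_m)=\mathcal{O}\big((m\log m)^{-1/3}\big).
\end{align*}
\item[(b)] If (S) holds and $R\in[0,\Cm)$, then $\overline\Delta_\ener(R;\wh\beta_m)=o(m^{-1/3})$.
\item[(c)] For every channel and $R\in[0,\Cm]$, both $\overline\Delta_\ener(R;\wh\beta_m)$ and the delivery loss of the input attaining $B_{\wh\beta_m}(R)$ are $\mathcal{O}(m^{-1/3})$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
\emph{Step 1: binning.} For $d\le m-1$, divide $(0,1]$ into the bins $((j-1)/d,j/d]$. Each contains at least $n=\lfloor(m-1)/d\rfloor$ sample points, none of which is $x_0$. Fix $n$ of them in each bin, and let $\wt\beta_d$ be the step function of the bin averages of these samples. On bin $j$,
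\begin{align*}
\wt\beta_d=\overline\beta_d+\tau\xi_j,\qquad\tau=\sigma/\sqrt n\lesssim\sqrt{d/m},
\end{align*}
where the $\xi_j$ are i.i.d.\ standard normal and independent of $T_0$. The value of $\overline\beta_d=\E\wt\beta_d$ on a bin lies between the infimum and supremum of $\beta$ there. The oscillations of $\beta$ on the bins sum to at most $K$, so $\|\overline\beta_d-\beta\|_1\le K/d$. In particular, the pilot estimate $\wt\beta:=\wt\beta_{\lceil m^{1/3}\rceil}$ satisfies $\E\|\wt\beta-\beta\|_1\lesssim m^{-1/3}$.

\emph{Step 2: estimating the curve.} We construct $\wh B$ such that
\begin{align}
\E\sup_{0\le R<\Cm}(\Cm-R)|\wh B(R)-B_\beta(R)|\lesssim b_m. \label{eq:Bhat}
\end{align}
If $\ell_m=1$, then $\wh B=B_{\wt\beta}$ works by \eqref{eq:stable}. Otherwise put $L=\sqrt{\ell_m}$ and $d=\lceil1/b_m\rceil\ge m^{1/3}$. The term $\log d$ in $\rho_m$ forces $\ell_m\le\log m$, and hence $d\le m-1$, for large $m$. Since $d^3\le8mL^2$, we have
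\begin{align}
\tau\lesssim L/d,\qquad e^{L^2}\sqrt{\rho_m}=1. \label{eq:tuning}
\end{align}

Take the triples of Proposition \ref{prop:dual}. We use the unused sample $T_0$ to center $\beta$, and define
\begin{align*}
\Psi_k&=\int_0^1(\beta-T_0-g_k)_+\,dx,\\
\wh\Psi_k&=\int_0^1\tau\,\phi_L\Big(\frac{\wt\beta_d-T_0-g_k}{\tau}\Big)dx,\\
\wh B(R)&=T_0+\min_{k\le N}\{\mu_k-\lambda_kR+c\wh\Psi_k\}.
\end{align*}
Apply Proposition \ref{prop:dual} to $f=\beta-T_0$, for which $B_f=B_\beta-T_0$ and $\|f\|_\infty\le K+|Z_0|$. It shows that the left side of \eqref{eq:Bhat} is at most a constant times
\begin{align}
\frac1d+\E\max_{k\le N}|\wh\Psi_k-\Psi_k|. \label{eq:reduce}
\end{align}

Condition on $T_0$. Applying Proposition \ref{prop:debias} at each $x$ bounds the bias:
\begin{align*}
|\E\wh\Psi_k-\Psi_k|\le\frac{\tau}{\pi L}+\|\overline\beta_d-\beta\|_1\lesssim\frac1d.
\end{align*}
Each $\xi_j$ affects one bin of length $1/d$. Therefore $\wh\Psi_k$ is a Lipschitz function of $(\xi_1,\ldots,\xi_d)$ with Euclidean constant $M=2\tau e^{L^2/2}/\sqrt d$. For any $N$ such functions of a standard Gaussian vector, the expected largest deviation from the means is at most $M\sqrt{2\log(2N)}$ \cite[Theorem 5.5 and Section 2.5]{BoucheronLM2013}. Here $\log(2N)\lesssim d\rho_m$. Using \eqref{eq:tuning} and $L\le e^{L^2/2}$,
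\begin{align*}
\E\max_{k\le N}|\wh\Psi_k-\E\wh\Psi_k|\lesssim\frac{Le^{L^2/2}\sqrt{\rho_m}}{d}\le\frac1d.
\end{align*}
Neither bound depends on $T_0$, and $1/d\le b_m$. This proves \eqref{eq:Bhat}.

\emph{Step 3: one reconstruction for both bounds.} Let
\begin{align*}
G(f)={}&m^{1/3}\|f-\wt\beta\|_1\\
&+b_m^{-1}\sup_{0\le R<\Cm}(\Cm-R)|B_f(R)-\wh B(R)|.
\end{align*}
Steps 1 and 2 give $\E G(\beta)\lesssim1$. Enumerate the dyadic step functions with rational values, and let $\wh\beta_m$ be the first whose $G$-value is within $1$ of the infimum over this list. The list is dense in $L_1$, and $G$ is $L_1$-continuous by \eqref{eq:stable}. Hence $G(\wh\beta_m)\le G(\beta)+1$, and the triangle inequality yields \eqref{eq:main1} and \eqref{eq:main2}.

For a regular channel, $\rho_m$ is bounded by a negative power of $m$, so $\ell_m\gtrsim\log m$. This gives (a). Under (S), Proposition \ref{prop:entropy} gives $\rho_m\to0$, and (b) follows. Finally, (c) follows from \eqref{eq:stable} and \eqref{eq:main1}.
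\end{IEEEproof}

We turn to lower bounds, using the method of two fuzzy hypotheses \cite[Section 2.7.4]{Tsybakov2009} in the following form. Consider two priors on $\beta$ whose induced laws of the data have variational distance $o(1)$. Suppose that, with probability $1-o(1)$, $\beta\in\BV_K$ under both, $B_\beta(R)\le a_m$ under the first, and $B_\beta(R)\ge a_m+\eta_m$ under the second. Thresholding an estimate at $a_m+\eta_m/2$ gives a test between the priors, so
\begin{align}
\overline\Delta_\ener^*(R)\ge(1/4-o(1))\,\eta_m. \label{eq:fuzzy}
\end{align}

For a general channel, we can compare $B_\beta(R)$ with an $L_1$-norm only up to constant factors. We therefore need priors whose first absolute moments have a large \emph{ratio}. Priors of this kind occur in tolerant testing \cite{CanonneJKL2022, KaniaMWB2025}, where they are obtained by moment matching. The following version has a short explicit construction.

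\begin{prop} \label{prop:priors}
For every $\zeta>0$ there are $\gamma>0$ and symmetric distributions $\pi_0,\pi_1$ of finite variance whose characteristic functions agree on $[-\gamma,\gamma]$, and for which
\begin{align*}
\int|v|\,d\pi_0(v)\le\zeta,\qquad\frac12\le\int|v|\,d\pi_1(v)\le2.
\end{align*}
\end{prop}
\begin{IEEEproof}
See Appendix \ref{app:fourier}.
\end{IEEEproof}

\begin{thm} \label{thm:lower}
Consider any channel and any $R\in[0,\Cm)$.
\begin{enumerate}
\item[(a)] $\overline\Delta_\ener^*(R)=\Omega((m\log m)^{-1/3})$. This holds for the grid and for every other deterministic placement of the $m$ sample points.
\item[(b)] Every $\wh p$ has delivery loss $\Omega(m^{-1/3})$, even if the sample points are chosen randomly and adaptively.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Divide $(0,1]$ into $2d$ equal bins and select $d$ of them. On the $j$th selected bin, let $\psi_j$ be the Haar function with values $\pm1$. We use harvesting functions $\beta=K+u$ with $u=\sum_jt_j\psi_j$. They satisfy
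\begin{align*}
\TV(\beta)\le4\sum_j|t_j|,\qquad\|u\|_1=\frac1{2d}\sum_j|t_j|.
\end{align*}
Let $p_0$ achieve $\Cm$, and put $\epsilon=1-R/\Cm$ and $\kappa=\min\{1,c-1\}$. The density $(1-\epsilon)p_0+\epsilon(1+\kappa\,\sign(u))$ lies in $\cP$, and by concavity its rate is at least $R$. Hence
\begin{align}
(1-\epsilon)\ip{p_0}{u}+\epsilon\kappa\|u\|_1\le B_\beta(R)-K\le c\|u\|_1. \label{eq:sandwich}
\end{align}

(a) At least $d$ bins contain at most $m/d$ samples each, and we select among these. Apply Proposition \ref{prop:priors} with $\zeta=\epsilon\kappa/(10c)$. Let $t_j=Av_j$, where $A=K/(12d)$ and the $v_j$ are i.i.d.\ from $\pi_0$ or from $\pi_1$. Put $\tau=\sigma\sqrt{d/m}$ and $L=\gamma\tau/A$. Choose the least $d$ with $L^2\ge8\log m$, so that $d=\Theta((m\log m)^{1/3})$.

The variable $\ip{p_0}{u}/A$ has mean zero and variance $\mathcal{O}(1/d)$. By the law of large numbers and \eqref{eq:sandwich}, with probability $1-o(1)$ we have $\beta\in\BV_K$ and
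\begin{align*}
B_\beta(R)-K&\le\epsilon\kappa A/10\quad\text{under }\pi_0,\\
B_\beta(R)-K&\ge\epsilon\kappa A/5\quad\text{under }\pi_1.
\end{align*}

By sufficiency, the data can be simulated from the variables $t_j/\tau+\xi_j$, with $\xi_j$ i.i.d.\ standard normal. Let $h$ be the difference between the densities of one such variable under the two priors. Its Fourier transform is $\wh h(\omega)=\chi(\omega)e^{-\omega^2/2}$, where $\chi$ vanishes on $[-L,L]$. For large $m$ we have $A/\tau\le1$, so $|\chi|\le2$ and $|\chi'|\le3$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{align*}
\|h\|_1^2&\le\pi\int(1+y^2)h(y)^2dy=\tfrac12\big(\|\wh h\|_2^2+\|\wh h'\|_2^2\big)\\
&\lesssim\int_L^\infty(1+\omega^2)e^{-\omega^2}d\omega\lesssim e^{-L^2/2}\le m^{-4}.
\end{align*}
The two laws of the data are thus at variational distance $\mathcal{O}(d/m^2)=o(1)$. Now \eqref{eq:fuzzy} proves (a).

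(b) We use Assouad's argument \cite{Tsybakov2009}. Select any $d$ bins, and let $t_j=\pm A$ with independent fair signs, where now $A=K/(4d)$. By \eqref{eq:sandwich}, $\E B_\beta(R)\ge K+\epsilon\kappa A/2$.

Let $n_j$ be the number of samples taken in the $j$th selected bin. The divergence between the laws of the data under $t$ and under $t$ with $t_j$ reversed is $2A^2\E[n_j\,|\,t]/\sigma^2$. Let $\delta_j$ be the variational distance between the laws of the data given $t_j=A$ and given $t_j=-A$. Pinsker's and Jensen's inequalities give $\delta_j\le A\sqrt{\E n_j}/\sigma$. Since $\E|\E[t_j\,|\,\text{data}]|=A\delta_j$ and $|\ip{\wh p}{\psi_j}|\le c/(2d)$,
\begin{align*}
\E\ip{\wh p}{u}\le\frac{cA}{2d}\sum_j\delta_j\le\frac{cA^2}{2\sigma}\sqrt{\frac md}.
\end{align*}
This is at most $\epsilon\kappa A/4$ when $d$ is a sufficiently large constant multiple of $m^{1/3}$. The delivery loss is then at least $\epsilon\kappa A/4=\Omega(m^{-1/3})$.
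\end{IEEEproof}

It remains to consider $R=\Cm$. This is the setting of \cite[Theorem 4]{SeoK2023}, whose argument postulates a capacity-achieving density with about $m^{1/3}$ pulses, and hence a channel that changes with $m$. We obtain the stated order for one fixed channel. That channel is regular, so Theorem \ref{thm:upper}(a) cannot be extended to $R=\Cm$.

\begin{thm} \label{thm:endpoint}
For each $c>1$ there is a regular channel satisfying (S) for which $\overline\Delta_\ener^*(\Cm)=\Theta(m^{-1/3})$.
\end{thm}
\begin{IEEEproof}
The upper bound is Theorem \ref{thm:upper}(c). For the lower bound, we build a channel whose capacity-achieving inputs can follow the sign patterns of a code, but not a typical sign pattern. Put $\kappa=\min\{1,c-1\}$, $\rho=\kappa^2/(4c^2)$, and $\delta=\sqrt{\rho/8}$.

\emph{Step 1: codes.} This step is the soft-covering argument \cite{HanV1993}. For $k\ge1$, $d=2^k$, and $b\in\{\pm1\}^d$, let $P_b$ be the density of $\mathcal{N}(\delta b,I_d)$, and let $P$ be its average over all $b$. Let $P'$ be its average over $n=\lceil e^{\rho d}\rceil$ independent uniform words. By convexity of $1/t$, each coordinate contributes a factor of at most $(1+e^{4\delta^2})/2$ to $\int P_b^2/P$. Hence
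\begin{align*}
\E\chi^2(P'\|P)\le\frac1n\,\E_b\int\frac{P_b^2}{P}\le\frac{e^{4\delta^2d}}{n}\le e^{-\rho d/2}.
\end{align*}
Fix a list of words with $\chi^2(P'\|P)\le e^{-\rho d/2}$, and let $V_k$ be the set of words in it.

\emph{Step 2: the channel.} Let $\psi_{k,i}$, $1\le i\le2^k$, be the $\pm1$-valued Haar functions on the $2^k$ equal bins of $(0,\frac14]$. To the pairs $(k,b)$ with $b\in V_k$, assign distinct Rademacher functions $r_{k,b}$ on $U=(\frac14,\frac12]$, extended by zero. For $f$ on $(0,\frac12]$, let $f^\circ$ be its odd extension about $\frac12$. Consider the functions
\begin{align}
2^k\psi_{k,i}-\sum_{b\in V_k}b_i\,r_{k,b}, \label{eq:checks}
\end{align}
the indicator of $U$, and all products of two or more distinct $r_{k,b}$. List their odd extensions as $f_1,f_2,\ldots$, each rescaled so that $|f_l|\le\frac12$.

Let $\varphi(t)$ be the divergence of a random sign of mean $t$ from a fair sign. Define $|h_l|\le\frac12$ by $\varphi(h_l)+\varphi(f_l)=\varphi(\frac12)$. Give $h_l$ the positive sign on an interval centered at $\frac12$ and the negative sign elsewhere, choosing the interval so that $\int h_l=0$. Then $h_l$ is even about $\frac12$.

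The channel picks each of $f_l$ and $h_l$ with probability $2^{-l-1}$. It outputs the label of the chosen function, together with a random sign whose mean is the value of that function at $x$. Let $Q_0$ be the output of the uniform input. Its signs are fair, so $D_{Q_0}\equiv\varphi(\frac12)/2$. By \eqref{eq:golden}, this constant is $\Cm$, and $p$ achieves it if and only if $p$ is orthogonal to every $f_l$ and $h_l$.

With $\nu=Q_0/2$ we have $1\le w\le3$, so (S) holds. Discarding the outputs with $l>j$ leaves an operator of rank at most $4j$ and changes $S$ by $\mathcal{O}(2^{-j/2})$. The channel is therefore regular by Proposition \ref{prop:entropy}.

\emph{Step 3: separation.} For $b\in\{\pm1\}^d$, let $u_b=\sum_ib_i\psi_{k,i}$ and $\beta_b=K+Au_b^\circ$ with $A=K/(8d)$. Then $\beta_b\in\BV_K$.

If $b\in V_k$, the density $1+\kappa(u_b+r_{k,b})^\circ$ achieves capacity. Indeed, at level $k$ both terms of \eqref{eq:checks} have inner product $b_i/4$ with $u_b+r_{k,b}$. The other conditions follow from parity and from orthogonality of the Haar and Walsh systems. Thus
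\begin{align*}
B_{\beta_b}(\Cm)\ge K+\kappa A/2\quad\text{for }b\in V_k.
\end{align*}

Conversely, let $p$ be any capacity-achieving density. Put $v(x)=p(x)-p(1-x)$ on $(0,\frac12]$ and $a_{b'}=\int v\,r_{k,b'}$ for $b'\in V_k$. The Riesz product $\Pi=\prod_{b'\in V_k}(1+\sign(a_{b'})r_{k,b'})$ is nonnegative and has integral $\frac14$ over $U$. In its expansion, only the linear terms contribute to $\int_Uv\Pi$. Since $|v|\le c$,
\begin{align*}
\sum_{b'\in V_k}|a_{b'}|=\int_Uv\Pi\le c/4.
\end{align*}
Orthogonality of $v$ to \eqref{eq:checks} now gives, for every $b$,
\begin{align*}
\ip{p}{u_b^\circ}=\sum_{b'\in V_k}a_{b'}\frac{b\cdot b'}{d}\le\frac c4\max_{b'\in V_k}\frac{|b\cdot b'|}{d}.
\end{align*}
For $b$ uniform on $\{\pm1\}^d$, Hoeffding's inequality shows that the maximum exceeds $\kappa/c$ with probability at most $2ne^{-2\rho d}=o(1)$. Outside this event, $B_{\beta_b}(\Cm)\le K+\kappa A/4$.

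\emph{Step 4: testing.} Let $d$ be the least power of two with $A\sqrt{m/d}\le\delta\sigma$, so that $d=\Theta(m^{1/3})$. For large $m$, at most $m/(2d)+2\le m/d$ samples depend on each $b_i$. The data can therefore be simulated from one draw of $P_b$. By Step 1, the uniform priors on the cube and on the list of words induce laws at variational distance $o(1)$. Apply \eqref{eq:fuzzy} with $\eta_m=\kappa A/4$.
\end{IEEEproof}

\subsection{Information Loss}
Theorem \ref{thm:upper} controls all rates at once, so the curve can be inverted without any loss in the exponent.

\begin{thm} \label{thm:info}
For every channel, $\beta\in\BV_K$, and $B<\Bm$,
\begin{align*}
\overline\Delta_\info(B;\beta,\wh\beta_m)\lesssim\frac{\min\big\{m^{-1/3},\ b_m/(\Cm-C_\beta(B))\big\}}{\Bm-B},
\end{align*}
where $b_m/0=\infty$. In particular, for a regular channel and fixed $\beta$ and $B<\Bm$ with $C_\beta(B)<\Cm$, the loss is of order at most $(m\log m)^{-1/3}$.
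\end{thm}
\begin{IEEEproof}
Put $s=\Bm-B$, $R^*=C_\beta(B)$, and $\wh R=C_{\wh\beta_m}(B)$. Suppose $\wh R\ne R^*$, and let $R$ be their midpoint.

If $\wh R<R<R^*$, then $B_{\wh\beta_m}(R)<B$. Concavity on $[0,R^*]$ gives $B_\beta(R)\ge B+s(R^*-R)/\Cm$.

If $R^*<R<\wh R$, then $B_{\wh\beta_m}(R)\ge B$. Every $R'\in(R^*,R)$ has $B_\beta(R')<B=B_\beta(0)-s$, so concavity gives $B_\beta(R)\le B-s(R-R')/\Cm$. Let $R'\downarrow R^*$.

In both cases,
\begin{align*}
|\wh R-R^*|\le\frac{2\Cm}{s}\,|B_{\wh\beta_m}(R)-B_\beta(R)|,
\end{align*}
and $\Cm-R\ge(\Cm-R^*)/2$. The claim follows from \eqref{eq:stable}, \eqref{eq:main1}, and \eqref{eq:main2}.
\end{IEEEproof}

\section{Evaluation for Common Channels} \label{sec:evaluation}
We now check regularity for standard models. The inputs remain restricted to $\cP$, and $0<\Cm<\infty$ is still assumed.

\begin{cor} \label{cor:examples}
For every $R\in[0,\Cm)$, we have $\overline\Delta_\ener^*(R)=\Theta((m\log m)^{-1/3})$ for each of the following channels:
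\begin{enumerate}
\item any channel with a finite output alphabet;
\item the additive white Gaussian noise (AWGN) channel;
\item any channel satisfying (S) for which $x\mapsto w(x,\cdot)\in L_2(\nu)$ is H\"older continuous with some exponent $a>0$;
\item the Poisson channel with mean $a_0+a_1x$, where $a_0,a_1>0$.
\end{enumerate}
In the first two cases, $H(\delta)=\mathcal{O}(\log^2(1/\delta))$.
\end{cor}
\begin{IEEEproof}
By Theorems \ref{thm:upper} and \ref{thm:lower}, it suffices to bound $H$ through Proposition \ref{prop:entropy}. Case 1 is immediate.

In case 2, let $v$ be the variance of the channel noise, and take $\nu(dy)=e^{-(1+2|y|)/(2v)}W_0(dy)$. Then
\begin{align*}
w(x,y)=e^{(1-x^2)/(2v)}\,e^{|y|/v}\,e^{xy/v}\ge1,
\end{align*}
and (S) holds. Keeping the first $n$ terms of the series for $e^{xy/v}$ gives a kernel of rank at most $n$. The remainder of the series is at most $2^{-n}e^{2|y|/v}$, so $s_{n+1}=\mathcal{O}(2^{-n})$.

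In case 3, freezing $x$ on each of $n$ equal bins gives a kernel of rank at most $n$ with Hilbert--Schmidt error $\mathcal{O}(n^{-a})$. Hence $ns_{2n}^2\le\sum_{k>n}s_k^2=\mathcal{O}(n^{-2a})$, and $\sum_ks_k^r<\infty$ for every $r>2/(1+2a)$.

In case 4, take $\nu(\{y\})=e^{-a_0-a_1}a_0^y/y!$. Then $w(x,y)=e^{a_1(1-x)}(1+a_1x/a_0)^y\ge1$. Both $w$ and $\partial_xw$ grow at most exponentially in $y$, so case 3 applies with $a=1$.
\end{IEEEproof}

For these channels, Theorem \ref{thm:lower}(a) shows that no deterministic placement improves on the order attained by the grid. A random placement can. To see this, we combine Proposition \ref{prop:dual} with the standard multilevel Monte Carlo estimator for nested expectations; see Giles and Goda \cite{GilesG2019}.

\begin{cor} \label{cor:random}
Suppose $H(\delta)=\mathcal{O}(\log^2(1/\delta))$. If the $m$ sample points may be drawn at random in advance, with repetitions, then some reconstruction satisfies \eqref{eq:main1} and \eqref{eq:main2} with $b_m$ replaced by $m^{-1/2}\log^2m$. No placement has energy loss $o(m^{-1/2})$.
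\end{cor}
\begin{IEEEproof}
Spend half of the samples on a grid to obtain $T_0$ and $\wt\beta$, and use Proposition \ref{prop:dual} with $d=m$. Only $\wh\Psi_k$ has to be redefined.

Let $J$ be the largest integer with $(J+1)2^J\le m/2$. At level $j=0,\ldots,J$, draw $n_j=\lfloor m/(2^{j+1}(J+1))\rfloor$ independent uniform points and measure each of them $2^j$ times. At such a point $X$, let $M_i$ be the average of the first $2^i$ readings minus $T_0$, and let $M_{-1}=0$. Form
\begin{align}
(M_j-g_k(X))_+-(M_{j-1}-g_k(X))_+. \label{eq:level}
\end{align}
Let $\wh\Psi_k$ be $\int_0^1(-g_k)_+$ plus the sum over $j$ of the level-$j$ averages of \eqref{eq:level}.

Condition on $T_0$. The mean of $\wh\Psi_k$ telescopes, so its bias is at most $\sigma2^{-J/2}\lesssim\sqrt{(\log m)/m}$. The term \eqref{eq:level} is bounded in magnitude by $|M_j-M_{j-1}|$. After centering, it is thus sub-Gaussian with variance proxy $\lesssim(1+Z_0^2)2^{-j}$. Since $\sum_j2^{-j}/n_j\lesssim(\log^2m)/m$ and $\log N\lesssim\log^2m$, the sub-Gaussian maximal inequality bounds \eqref{eq:reduce} by $\mathcal{O}(m^{-1/2}\log^2m)$. Step 3 of the proof of Theorem \ref{thm:upper} completes the construction.

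For the lower bound, restrict to constant $\beta$. Estimating $B_\beta(R)$ then amounts to estimating a normal mean from $m$ observations.
\end{IEEEproof}

\section{Conclusion} \label{sec:conclusion}
For regular channels below capacity, with bounded input densities and a harvesting function of bounded variation, $m$ noisy grid samples determine the optimal energy with minimax error $\Theta((m\log m)^{-1/3})$. The best codebook built from the same samples falls short of that energy by $\Theta(m^{-1/3})$ in the worst case. A single reconstruction attains both orders.

For channels that are not regular, our bounds below capacity differ by a factor of at most $(\log m)^{1/3}$, and we do not know the exact order. The exact order at capacity for specific channels such as the AWGN channel is also open. Finally, our reconstruction searches over large sets, and we make no claim about its computational cost.

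\appendices
\section{Proof of Proposition \ref{prop:entropy}} \label{app:entropy}
Suppose first that $|\mathcal{Y}|=n$. Replace each probability $pW(y)$ by the least multiple of $\delta/n$ strictly above it, and normalize. The resulting $Q$ has full support and satisfies $Q\ge pW/(1+\delta)$. So $D_Q$ is bounded and $D_Q\le D_{pW}+\delta$. At most $(n/\delta+1)^n$ distributions arise in this way.

Now assume (S). The images of the unit balls under $S$ and under its adjoint $S^*$ are both ellipsoids with semi-axes $s_k$. Each can be covered by $M(\eta)$ balls of radius $\eta$, where
\begin{align}
\log M(\eta)\le\sum_{k:\,s_k>\eta/2}\log(6s_k/\eta). \label{eq:ellipsoid}
\end{align}
To see this, let $E$ be the projection of the ellipsoid onto the axes with $s_k>\eta/2$. Every point of the ellipsoid is within $\eta/2$ of $E$. The balls of radius $\eta/4$ around a maximal $\eta/2$-separated subset of $E$ are disjoint and lie in $\frac32E$. Comparing volumes gives \eqref{eq:ellipsoid}.

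The density of $pW$ with respect to $\nu$ is $Sp\ge1$. Therefore
\begin{align*}
D_{pW}(x)=\int w\log w\,d\nu-(S^*\log Sp)(x),
\end{align*}
and both terms are integrable in $x$. We cover the two occurrences of the operator in turn. This is the usual argument for entropy numbers of a product of operators \cite{CarlS1990}, and it applies because the logarithm is $1$-Lipschitz on $[1,\infty)$.

Since $\|p\|_2\le\sqrt c$, the set $\cP$ splits into at most $M(\eta)$ classes on which $Sp$ has diameter at most $2\sqrt c\,\eta$ in $L_2(\nu)$. On each class, $\log Sp$ lies in a ball of radius $2\sqrt c\,\eta$. Covering the image of this ball under $S^*$ splits the class into at most $M(\eta)$ subclasses. On each subclass, $D_{pW}$ has diameter at most $4\sqrt c\,\eta^2$ in $L_2[0,1]$, and hence in $L_1[0,1]$. Taking one $pW$ from each subclass shows that
\begin{align*}
H(4\sqrt c\,\eta^2)\le2\log M(\eta).
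\end{align*}

Suppose $\sum_ks_k^r<\infty$. After multiplication by $\eta^r$, the $k$th term of \eqref{eq:ellipsoid} is at most a constant times $s_k^r$ and tends to zero with $\eta$. Dominated convergence gives $\log M(\eta)=o(\eta^{-r})$, so $H(\delta)=o(\delta^{-r/2})$. If $s_k$ decays exponentially, \eqref{eq:ellipsoid} has $\mathcal{O}(\log(1/\eta))$ terms, each of size $\mathcal{O}(\log(1/\eta))$.

\section{Proof of Proposition \ref{prop:dual}} \label{app:dual}
We discretize a dual problem that combines the output-distribution formula for capacity \cite{Kemperman1974} with the threshold formula for conditional value-at-risk \cite{RockafellarU2002}.

For $h\in L_1[0,1]$, let $\Phi(h,\mu)=\mu+c\int_0^1(h-\mu)_+$. Let $q(h)$ be the least $\mu$ for which $\{h>\mu\}$ has measure at most $1/c$. Then
\begin{align}
\max_{p\in\cP}\ip{p}{h}=\min_\mu\Phi(h,\mu)=\Phi(h,q(h)). \label{eq:threshold}
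\end{align}
Indeed, $\ip{p}{h}=\mu+\ip{p}{h-\mu}\le\Phi(h,\mu)$. Equality holds at $\mu=q(h)$ for a density equal to $c$ on $\{h>\mu\}$ and to $0$ on $\{h<\mu\}$. Note that $\Phi$ is $c$-Lipschitz in $\mu$ and that $|q(f+h)-q(h)|\le\|f\|_\infty$.

Let $\mathcal{Q}$ attain $H(1/d)$. Our triples are $(\lambda,\mu,\mu-\lambda D_Q)$ with
\begin{gather*}
Q\in\mathcal{Q},\qquad\lambda\in\{i/d:1\le i\le d^2\},\\
\mu\in\{q(\lambda D_Q)+i/d:|i|\le d^2\},
\end{gather*}
where $i$ is an integer. There are at most $3d^4|\mathcal{Q}|$ of them. The expression minimized in the proposition equals $\Phi(f+\lambda D_Q,\mu)-\lambda R$. If $I(p)\ge R$, then $\ip{p}{D_Q}\ge R$ by \eqref{eq:golden}, so \eqref{eq:threshold} shows that this expression is at least $\ip{p}{f}$. This proves the first inequality. For the second, we choose $\lambda$, $Q$, and $\mu$ in turn.

\emph{Choice of $\lambda$.} Let
\begin{align*}
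F(\lambda)=\max_{p\in\cP}\{\ip{p}{f}+\lambda(I(p)-R)\}.
\end{align*}
On $(-\infty,\Cm]$, the function $B_f$ is concave and nonincreasing, and its range has length at most $K$. It thus has a supergradient $-\lambda^*$ at $R$ with $0\le\lambda^*\le K/(\Cm-R)$. Every $p$ satisfies
\begin{align*}
\ip{p}{f}\le B_f(I(p))\le B_f(R)-\lambda^*(I(p)-R),
\end{align*}
so $F(\lambda^*)\le B_f(R)$. If $\lambda^*\le d$, take a grid value $\lambda\in[\lambda^*,\lambda^*+1/d]$, for which $F(\lambda)\le F(\lambda^*)+\Cm/d$. If $\lambda^*>d$, take $\lambda=1/d$, for which $F(\lambda)\le B_f(R)+K+\Cm/d$. In both cases $0<\lambda\le\lambda^*+1$ and
\begin{align}
F(\lambda)\le B_f(R)+(\Cm+K\lambda^*)/d. \label{eq:lambda}
\end{align}

\emph{Choice of $Q$.} Let $p^*$ attain $F(\lambda)$. For $p\in\cP$ and $t\in(0,1)$, put $p_t=(1-t)p^*+tp$. By \eqref{eq:golden},
\begin{align*}
I(p_t)=\ip{p_t}{D_{p_tW}}\ge(1-t)I(p^*)+t\ip{p}{D_{p_tW}}.
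\end{align*}
Optimality of $p^*$ then gives $\ip{p}{f+\lambda D_{p_tW}}-\lambda R\le F(\lambda)$. Let $t\downarrow0$. By lower semicontinuity of the divergence and Fatou's lemma, the same inequality holds with $D_{p^*W}$. Choose $Q\in\mathcal{Q}$ for $p^*$ as in \eqref{eq:H}. Then
\begin{align}
\max_{p\in\cP}\ip{p}{f+\lambda D_Q}-\lambda R\le F(\lambda)+c\lambda/d. \label{eq:Q}
\end{align}

\emph{Choice of $\mu$.} The distance from $q(f+\lambda D_Q)$ to the nearest grid value $\mu$ is at most
\begin{align*}
1/d+(\|f\|_\infty-d)_+\le(1+\|f\|_\infty^2)/d.
\end{align*}
Together with \eqref{eq:threshold}--\eqref{eq:Q}, this gives
\begin{align*}
&\Phi(f+\lambda D_Q,\mu)-\lambda R-B_f(R)\\
&\quad\le\frac{\Cm+K\lambda^*+c(\lambda^*+1)+c(1+\|f\|_\infty^2)}{d}.
\end{align*}
The bound on $\lambda^*$ completes the proof.

\section{Proofs of Propositions \ref{prop:debias} and \ref{prop:priors}} \label{app:fourier}
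\begin{IEEEproof}[Proof of Proposition \ref{prop:debias}]
Starting from the identity
\begin{align*}
t_+=\frac t2+\frac1\pi\int_0^\infty\frac{1-\cos\omega t}{\omega^2}\,d\omega,
\end{align*}
define
\begin{align*}
\phi_L(y)=\frac y2+\frac1{\pi L}+\frac1\pi\int_0^L\frac{1-e^{\omega^2/2}\cos\omega y}{\omega^2}\,d\omega.
\end{align*}
The integrand is at most $e^{L^2/2}(1+y^2)/2$ in magnitude, so Fubini's theorem applies. Since $\E\cos\omega(t+\xi)=e^{-\omega^2/2}\cos\omega t$,
\begin{align*}
\E\phi_L(t+\xi)-t_+=\frac1\pi\int_L^\infty\frac{\cos\omega t}{\omega^2}\,d\omega,
\end{align*}
which gives the bias bound. Next,
\begin{align*}
\phi_L'(y)=\frac12+\frac1\pi\int_0^Le^{\omega^2/2}\,\frac{\sin\omega y}{\omega}\,d\omega.
\end{align*}
We have $|\int_0^L\omega^{-1}\sin(\omega y)\,d\omega|\le2$ and $(e^{\omega^2/2}-1)/\omega\le\omega e^{\omega^2/2}/2$. Hence $|\phi_L'|\le\frac12+\frac2\pi+\frac1{2\pi}e^{L^2/2}\le2e^{L^2/2}$.
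\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:priors}]
Fix a real even Schwartz function $k$ whose Fourier transform $\wh k(\omega)=\int e^{i\omega v}k(v)dv$ equals $1$ on $[-1,1]$. For $\gamma\in(0,1)$, let $k_\gamma(v)=\gamma k(\gamma v)$ and
\begin{align*}
h(v)&=k_\gamma(v)-\tfrac12\big(k_\gamma(v+1)+k_\gamma(v-1)\big)\\
&=-\frac12\int_{-1}^1(1-|z|)\,k_\gamma''(v+z)\,dz.
\end{align*}
The first expression shows that $h$ is an even Schwartz function with $\int h=0$, and that $\wh h(\omega)=1-\cos\omega$ for $|\omega|\le\gamma$. The second shows that $\int|h|=\mathcal{O}(\gamma^2)$ and $\int|v||h(v)|dv=\mathcal{O}(\gamma)$ as $\gamma\to0$.

Put $h_-=(-h)_+$ and $a=\int h_+=\int h_-$. With $\delta_v$ denoting the unit mass at $v$, define
\begin{align*}
\pi_0=\frac{\delta_0+h_-(v)dv}{1+a},\qquad\pi_1=\frac{\frac12(\delta_{-1}+\delta_1)+h_+(v)dv}{1+a}.
\end{align*}
These are symmetric distributions of finite variance. Their characteristic functions differ by $(\cos\omega-1+\wh h(\omega))/(1+a)$, which vanishes on $[-\gamma,\gamma]$. As $\gamma\to0$, their first absolute moments tend to $0$ and $1$, respectively. Any sufficiently small $\gamma$ therefore works.
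\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Varshney2008} L.~R. Varshney, ``Transporting information and energy simultaneously,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2008.

\bibitem{SeoV2019} D.~Seo and L.~R. Varshney, ``Information and energy transmission with experimentally-sampled harvesting functions,'' \emph{IEEE Trans. Commun.}, vol.~67, 2019, arXiv:1807.06493.

\bibitem{SeoK2023} D.~Seo and Y.~Kim, ``Information and energy transmission with wavelet-reconstructed harvesting functions,'' arXiv:2304.01560, 2023.

\bibitem{MammenG1997} E.~Mammen and S.~van de Geer, ``Locally adaptive regression splines,'' \emph{Ann. Statist.}, vol.~25, 1997.

\bibitem{DonohoJ1998} D.~L. Donoho and I.~M. Johnstone, ``Minimax estimation via wavelet shrinkage,'' \emph{Ann. Statist.}, vol.~26, 1998.

\bibitem{LepskiNS1999} O.~Lepski, A.~Nemirovski, and V.~Spokoiny, ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probab. Theory Relat. Fields}, vol.~113, 1999.

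\bibitem{HanJM2020} Y.~Han, J.~Jiao, and R.~Mukherjee, ``On estimation of $L_r$-norms in Gaussian white noise models,'' \emph{Probab. Theory Relat. Fields}, vol.~177, 2020, arXiv:1710.03863.

\bibitem{CaiL2011} T.~T. Cai and M.~G. Low, ``Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional,'' \emph{Ann. Statist.}, vol.~39, 2011.

\bibitem{Meisami2026} A.~Meisami, ``Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity,'' arXiv:2612.11476, 2026.

\bibitem{BoucheronLM2013} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.

\bibitem{Tsybakov2009} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{CanonneJKL2022} C.~L. Canonne, A.~Jain, G.~Kamath, and J.~Li, ``The price of tolerance in distribution testing,'' in \emph{Proc. Conf. Learning Theory}, 2022, arXiv:2106.13414.

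\bibitem{KaniaMWB2025} L.~Kania, T.~Manole, L.~Wasserman, and S.~Balakrishnan, ``Testing imprecise hypotheses,'' arXiv:2510.20717, 2025.

\bibitem{HanV1993} T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.

\bibitem{GilesG2019} M.~B. Giles and T.~Goda, ``Decision-making under uncertainty: Using MLMC for efficient estimation of EVPPI,'' \emph{Stat. Comput.}, vol.~29, 2019, arXiv:1708.05531.

\bibitem{CarlS1990} B.~Carl and I.~Stephani, \emph{Entropy, Compactness and the Approximation of Operators}. Cambridge Univ. Press, 1990.

\bibitem{Kemperman1974} J.~H.~B. Kemperman, ``On the Shannon capacity of an arbitrary channel,'' \emph{Indag. Math.}, 1974.

\bibitem{RockafellarU2002} R.~T. Rockafellar and S.~Uryasev, ``Conditional value-at-risk for general loss distributions,'' \emph{J. Banking Finance}, vol.~26, 2002.
\end{thebibliography}

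\end{document}
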